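\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Polynomial-Time Limit of\\ Deep Online Learning and Control}
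\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient regret bounds for deep ReLU networks contain a term that is linear in the horizon. Against networks of width $m$ within normalized distance $B$ of a random initialization, its coefficient has been $B^{4/3}m^{-1/6}$, the error of linearizing the network.

We determine the best coefficient that a polynomial-time learner can have. At every fixed depth it is $B^2/\sqrt m$, up to a factor $m^{\eps}$ and a polynomial in the input dimension. The upper bound is a black-box reduction to online convex optimization. It rests on a structural fact: the linearization of any one network fails only on polynomially many small cells of the input space. The matching lower bound assumes that learning parity with noise is hard, and its analogue for feature maps is unconditional. For two-layer networks we obtain the whole regret curve, $B\sqrt T+B^2T/\sqrt m$, and show that gradient descent on the weights really does pay $m^{-1/6}$. The optimal coefficient carries over to episodic control with deep controllers.
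\end{abstract}

\section{Introduction}

In online learning and control, a learner that competes with neural networks faces a non-convex benchmark and cannot count on random or realizable data. \citet{chen2021} showed that wide networks can nevertheless be handled by online convex optimization (OCO). Near a random initialization the loss is nearly convex in the weights, so an OCO algorithm competes with the best network in a ball around that point. For ReLU networks of width $m$ and fixed depth, a ball of normalized radius $B$, and convex $L$-Lipschitz losses, their regret after $T$ rounds is
\begin{equation}\label{eq:old}
\tilde O\Big(LB\sqrt T+\frac{LB^{4/3}}{m^{1/6}}\,T\Big).
\end{equation}
They asked what the tight regret is for a network of a given size.

The main obstacle is the second term. More data does not reduce it, and it is the reason that average regret $\rho$ calls for width $\rho^{-6}$. Its cause is not statistical: exponential weights over a net of the ball has regret $\poly(m)L\sqrt{T\log T}$, in exponential time. The question is therefore what an \emph{efficient} learner must pay. Our results are as follows.
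\begin{itemize}
\item At every fixed depth, we reduce deep online learning to OCO with a linear term of $B^2m^{-1/2+\eps}T$ (Theorem \ref{thm:main}). The width needed for average regret $\rho$ falls from $\rho^{-6}$ to nearly $\rho^{-2}$.
\item This is optimal in both $B$ and $m$. If learning parity with noise is hard, no polynomial-time learner attains $B^2m^{-1/2-\eps}T$ (Theorem \ref{thm:lower}).
\item For two-layer networks we attain the optimal linear term together with the optimal $B\sqrt T$ term (Theorem \ref{thm:shallow}). For gradient descent on the weights, the second term of \eqref{eq:old} is tight (Proposition \ref{prop:ogd}).
\item The same upper and lower bounds on the linear term hold for episodic control with neural disturbance-feedback policies (Theorem \ref{thm:control}).
\end{itemize}

Unlike the learner behind \eqref{eq:old}, ours are improper: they predict with a linear model over features of the initial network. Our upper bounds treat the depth as a constant and carry a polynomial factor in the input dimension. Beyond two layers, the optimal linear term comes with a factor $\poly(m)$ in front of $\sqrt T$. If the first term must remain $B\sqrt T$, we prove only the intermediate coefficient $B^{8/5}m^{-3/10+\eps}$ (Theorem \ref{thm:alltime}).

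\subsection{The regret floor: a computational notion}

\begin{definition}\label{def:floor}
A learner has \textbf{regret floor} at most $\gamma$ if it runs in time $\poly(m,T)$ and, with high probability over the initialization, has regret at most $L\big(\poly(m)\,T^{1-c}+\gamma T\big)$ on every sequence, for some constant $c>0$.
\end{definition}

It helps to see where the floor in \eqref{eq:old} comes from. At a given input, about $s$ neurons have preactivations within $s/m$ of the kink of the ReLU. Pushing them across the kink costs squared distance $s^3/m^2$, which is affordable for $s=(Bm)^{2/3}$. The output then leaves its tangent model by $s^2/m^{3/2}=B^{4/3}m^{-1/6}$. So at every input, some network in the ball has this linearization error.

We show that a single network can do this at only a few places. It moves few neurons by a large amount, and a large error at $x$ requires unusually many of \emph{those} neurons to have a kink near $x$. Such inputs meet only $\poly(m)$ cells of a fine partition of the sphere, although the number of cells is exponential in the dimension. In each of these cells we linearize again, with shifted kinks, and repeat the argument. A constant number of repetitions suffices. The learner never has to locate the cells: it keeps a sparse linear model over all of them and pays only for those that the comparator uses.

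\subsection{Related work}

\paragraph{Linearization of wide networks.}
The exponent $4/3$ goes back to \citet{allenzhu2019} and enters online arguments in \citet{cao2019}, \citet{gao2019} and \citet{chen2021}. Recent estimates that are uniform over the sphere still have order $m^{-1/6}$ \citep{zhou2026}. For smooth activations the Taylor remainder already has order $m^{-1/2}$ \citep{liu2020}, which is used for online regression by \citet{deb2023} and in the two-layer result of \citet{chen2021}. Higher-order expansions \citep{bai2020} also need smoothness. We know of no earlier efficient learner that improves on \eqref{eq:old} against the full Frobenius ball of a ReLU network, and of no lower bound on its linear term.

\paragraph{Improper and online learning of networks.}
Kernel methods learn norm-bounded networks improperly \citep{zhang2016,goel2017}, but for the ReLU they take time exponential in the inverse accuracy. Exact convex reformulations are exponential in the rank of the data \citep{pilanci2020}. Information-theoretic online guarantees appear in \citet{rakhlin2015}, \citet{daniely2025} and \citet{doronarad2026}. The last of these also proves hardness for proper learners of small ReLU networks.

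\paragraph{Hardness from parities.}
Noisy parities are a standard source of hardness for networks \citep{goel2017}, and their orthogonality is a standard obstacle for kernels \citep{daniely2020}. We use both arguments. What we add is the amplitude at which a parity fits inside the ball around a random deep network.

\paragraph{Tools.}
Our partition uses the shifted grids of \citet{chan1998}. Our features are localized, shifted versions of path features \citep{lakshminarayanan2020}. The use of sparse submatrices of Jacobians follows \citet{allenzhu2019}. Lemma \ref{lem:crowded} uses the determinant potential familiar from linear bandits \citep{abbasi2011}, and is in the spirit of the link between small-ball probabilities and metric entropy \citep{kuelbs1993}. Standard Gaussian estimates can be found in \citet{vershynin2018}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Deep neural networks}

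We use the architecture of \citet{chen2021} with rescaled weights. Let $\alpha=\sqrt{2/m}$ and $\sigma(z)=\max\{z,0\}$. The matrix $A\in\R^{m\times p}$ has $N(0,\alpha^2)$ entries, while $W^1,\dots,W^H\in\R^{m\times m}$ and $a\in\R^m$ have $N(0,1)$ entries. All entries are independent and known to the learner. We write $w^h_r$ for row $r$ of $W^h$. For $\Delta=(\Delta^1,\dots,\Delta^H)$, set
\[
\phi^0_\Delta(x)=Ax,\qquad z^h_\Delta=(W^h+\Delta^h)\phi^{h-1}_\Delta,\qquad \phi^h_\Delta=\alpha\,\sigma(z^h_\Delta),\qquad f_\Delta=\ip{a}{\phi^H_\Delta}.
\]
The benchmark is the ball $\Theta=\{\Delta:\|\Delta\|_F\le B\}$. In the notation of \citet{chen2021}, $\theta^h=\alpha(W^h+\Delta^h)$ and $R=\alpha B$. Their radius for interpolating $k$ points at separation $\gamma$ corresponds to $B=\tilde O(k^3/\gamma)$. We call the case $H=1$ a two-layer network.

In round $t$ the learner sees a unit vector $x_t\in\R^p$, predicts $\hat y_t\in\R$, and then receives a convex $L$-Lipschitz loss $\ell_t:\R\to\R$. The sequence may depend on the initialization and on past predictions. We study
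\[
\regret_T=\sum_{t=1}^T\ell_t(\hat y_t)-\min_{\Delta\in\Theta}\sum_{t=1}^T\ell_t(f_\Delta(x_t)).
\]

\paragraph{Conventions.}
Throughout, $H$ and $\eps\in(0,1/2]$ are fixed, $m$ is large in terms of them, and
\[
2\le p\le m^{2/3},\qquad 1\le B\le\sqrt m .
\]
Constants $c,C>0$ depend only on $H$ and $\eps$. We write $X\lesssim Y$ for $X\le C(p\log m)^{C_0}Y$, where $C_0$ is an absolute constant. ``With high probability'' means with probability $1-O(1/m)$ over the initialization. Unmarked norms are Euclidean or operator norms, and a dyadic number is an integer power of two. As usual, running times ignore numerical precision.

We drop the subscript $\Delta$ from $z^h$ and $\phi^h$ when $\Delta=0$, and write
\[
u^h=z^h_\Delta-z^h,\qquad \delta^h=\phi^h_\Delta-\phi^h,\qquad D^h=\mathrm{diag}(\one[z^h>0]).
\]
The backward vectors and Jacobians at initialization are
\[
b^H=a,\qquad b^{h-1}=\alpha (W^h)^\top D^hb^h,\qquad \Gamma^{l,h}=(\alpha W^l)D^{l-1}(\alpha W^{l-1})\cdots D^{h+1}(\alpha W^{h+1})\quad(l>h).
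\]
All of these are functions of the input $x$.

Let $\N$ be the set obtained from the unit sphere by truncating each coordinate toward zero to a multiple of $m^{-2}$. Then $\log|\N|\le Cp\log m$. Put $\Lambda=\sqrt p\,\log m$.

\begin{lemma}\label{lem:init}
With high probability, the following hold for all layers, all $x\in\N$ and all $x'\in\N\cup\{0\}$.
\begin{enumerate}
\item[(a)] The singular values of $A$ lie in $[1,2]$, and $\|W^h\|,\|a\|\le3\sqrt m$.
\item[(b)] $\|\phi^h(x)-\phi^h(x')\|\ge c\|x-x'\|$ and $\|z^h(x)-z^h(x')\|_\infty\le\Lambda\|x-x'\|$.
\item[(c)] $\#\{r:|z^h_r(x)|\le\mu\}\le C(\mu m+p\log m)$ for every $\mu>0$.
\item[(d)] $\|b^h(x)\|_\infty\le\Lambda$, and every $k\times k$ submatrix of $\Gamma^{l,h}(x)$ has norm at most $\Lambda\sqrt{k/m}$.
\end{enumerate}
\end{lemma}

By (a) and induction over the layers, for all $\Delta\in\Theta$ and $\|x\|\le1$,
\begin{equation}\label{eq:basic}
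\phi^h_\Delta\text{ is $C$-Lipschitz},\qquad\|\delta^h(x)\|\le CB/\sqrt m,\qquad\|u^h(x)\|\le CB .
\end{equation}
In particular $u^h$ and $f_\Delta$ are $C\sqrt m$-Lipschitz, so truncating an input changes every $f_\Delta$ by $O(1/m)$. This is negligible in all of our upper bounds. Our algorithms truncate first, and we analyze them on $\N$.

\subsection{Cells}

Put $\lambda=m^{\eps/2}$, $J=\lceil2/\eps\rceil$ and $\tau_j=\lambda^{-j}$, so that $m^{-2}\le\tau_J\le m^{-1}$.

\begin{lemma}\label{lem:cells}
There are nested partitions $\Q_0=\{\N\},\Q_1,\dots,\Q_J$ of $\N$ with the following properties for $j\ge1$. Every cell of $\Q_j$ has diameter at most $\tau_j$. The cells of $\Q_j$ can be colored with $Cp$ colors so that distinct cells of one color are at distance at least $c\tau_jp^{-3/2}$. The cells containing a given point can be named in time $\poly(p,\log m)$.
\end{lemma}

The cells form a tree with root $\N$, and we call $j$ the level of $Q\in\Q_j$. For the analysis, fix an \emph{anchor} $x_Q\in Q$ in each non-root cell, and let the anchor of the root be $0$. Thus $\|x-x_Q\|\le\tau_j$ whenever $x\in Q\in\Q_j$. Let $\G=m^{-2}\Z\cap[-m,m]$. Given $\Delta$, let $\beta^h(Q)\in\G^m$ be $u^h(x_Q)$ with each coordinate truncated toward zero. It vanishes at the root.

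\subsection{Online convex optimization}

We use two standard algorithms. For convex $G$-Lipschitz losses on a ball of radius $D$ in a Hilbert space, projected online gradient descent (OGD) has regret at most $3GD\sqrt T$ \citep{hazan2019}. In one dimension, given $g_1,g_2,\dots\in[-1,1]$, the coin-betting algorithm of \citet{orabona2016} with endowment $e_0>0$ starts at $0$ and plays $\omega_t\in\R$ with
\begin{equation}\label{eq:kt}
\sum_{t=1}^n g_t(\omega_t-\omega)\le e_0+|\omega|\sqrt{n\ln(1+24n^2\omega^2/e_0^2)}\qquad\text{for all $n$ and all }\omega\in\R .
\end{equation}

\section{Deep online learning: main result}\label{sec:main}

Our feature map has one coordinate for each cell $Q$, input coordinate $i\in[p]$, path $\mathbf r\in[m]^H$ and vector of shifts $\beta\in\G^H$:
\begin{equation}\label{eq:features}
\Phi_{Q,i,\mathbf r,\beta}(x)=\one[x\in Q]\;x_i\prod_{h=1}^H\one\big[z^h_{r_h}(x)+\beta_h>0\big].
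\end{equation}
An input lies in $J+1$ cells, so $\Phi(x)$ has $m^{O(H)}$ nonzero coordinates.

\begin{algorithm}[h]
\caption{Online Learning over Localized Features}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initialization $(A,W,a)$, OCO algorithm $\mathcal A$ on a ball of coefficient vectors.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$, obtain $\omega_t$ from $\mathcal A$, and predict $\hat y_t=\ip{\omega_t}{\Phi(x_t)}$.
\STATE Pass the convex loss $\omega\mapsto\ell_t(\ip{\omega}{\Phi(x_t)})$ to $\mathcal A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With OGD as $\mathcal A$, only the coordinates touched so far are stored, and projection is a rescaling. A round then takes $m^{O(H)}$ arithmetic and dictionary operations.

\begin{theorem}\label{thm:main}
With high probability, for every $\Delta\in\Theta$ there is a vector $\omega$ with $\|\omega\|\le m^{O(H+1/\eps)}$ and
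\[
\sup_{\|x\|=1}\big|f_\Delta(x)-\ip{\omega}{\Phi(x)}\big|\lesssim m^{\eps}\,\frac{B^2}{\sqrt m}.
\]
Consequently, the regret of Algorithm \ref{alg:main} exceeds that of $\mathcal A$ by at most $LT$ times this error. With OGD,
\[
\regret_T\lesssim L\,m^{O(H+1/\eps)}\sqrt T+L\,m^{\eps}\,\frac{B^2}{\sqrt m}\,T .
\]
\end{theorem}

The lower bound uses the decisional form of learning parity with noise \citep{blum1993}. Write $\chi_S(\xi)=\prod_{i\in S}\xi_i$.

\begin{assumption}\label{ass:lpn}
Let $S\subseteq[n]$ be uniformly random, and consider independent samples $(\xi,s)$ with $\xi$ uniform on $\{\pm1\}^n$. No randomized $\poly(n)$-time algorithm distinguishes, with constant advantage for all large $n$, the case where $s$ is $\chi_S(\xi)$ flipped with probability $1/8$ from the case where $s$ is an independent uniform sign.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let $L=1$, and let $p,B,T$ be efficiently computable functions of $m$ with $p,B\ge m^\eps$ and $200\le T\le\poly(m)$.
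\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:lpn}, no randomized polynomial-time learner has the following guarantee for all large $m$: with probability at least $1/2$ over the initialization, its expected regret on every sequence is at most $m^{-\eps}B^2T/\sqrt m$.
\item[(ii)] Unconditionally, the following holds with high probability. If $\Phi'$ maps the sphere into the unit ball of a Hilbert space, and every $f_\Delta$ with $\Delta\in\Theta$ is uniformly within $m^{-\eps}B^2/\sqrt m$ of some $\ip{\omega}{\Phi'}$, then one of these $\omega$ has norm at least $\exp(m^c)$.
\end{enumerate}
\end{theorem}

Part (i), applied with $\eps/2$ and a long horizon, rules out a regret floor of $m^{-\eps}B^2/\sqrt m$. In terms of the radius $R$ of \citet{chen2021}, the optimal floor is thus $R^2\sqrt m$, where \eqref{eq:old} has $R^{4/3}\sqrt m$. Since $p$ and $B$ may be arbitrarily small powers of $m$, no floor that is polynomial in $p$ and $B$ has a better exponent than $m^{-1/2}$.

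\section{Online learning with two-layer neural networks}\label{sec:shallow}

Two-layer networks already need the main geometric lemma, and for them we can control both terms of the regret. We describe the algorithm for general $H$, since Section \ref{sec:deep} reuses it. The Taylor remainder of the ReLU is
\[
\varrho(z,u)=\sigma(z+u)-\sigma(z)-\one[z>0]\,u .
\]
It is $1$-Lipschitz in $u$, lies in $[0,|u|]$, and vanishes if $|z|>|u|$. Let $\nabla(x)=\big(\alpha D^hb^h(\phi^{h-1})^\top\big)_{h\le H}$ be the tangent feature, which has norm at most $C$. For each index $i=(Q,h,r,\beta)$, with $Q$ a non-root cell and $\beta\in\G\setminus\{0\}$, define the correction feature
\[
\psi_i(x)=\one[x\in Q]\;\frac{b^h_r(x)\,\varrho(z^h_r(x),\beta)}{\Lambda|\beta|}\in[-1,1].
\]
At most $Cm^4$ of these are nonzero at any input.

\begin{algorithm}[h]
\caption{Tangent Model with Local Corrections}\label{alg:corr}
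\begin{algorithmic}[1]
\STATE Keep one copy of OGD on $\Theta$ and, for each $i$, one coin-betting learner with endowment $m^{-5}$, created when first needed. Restart all of them every $m$ rounds.
\FOR{$t=1,\dots,T$}
\STATE Obtain $\Delta_t$ and $(\omega_{t,i})$, and predict $\hat y_t=f_0(x_t)+\ip{\Delta_t}{\nabla(x_t)}+\sum_i\omega_{t,i}\psi_i(x_t)$.
\STATE Take $g_t\in\partial\ell_t(\hat y_t)$. Pass $g_t\nabla(x_t)$ to OGD, and $g_t\psi_i(x_t)/L$ to each learner with $\psi_i(x_t)\ne0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:shallow}
Let $H=1$. With high probability, Algorithm \ref{alg:corr} satisfies, for all $T$,
\[
\regret_T\lesssim LB\sqrt T+L\,m^\eps\,\frac{B^2}{\sqrt m}\,T ,
\]
and every learner has expected regret at least $cLB\sqrt T$ on some sequence.
\end{theorem}

Together with Theorem \ref{thm:lower}, this determines the efficient regret at every polynomial horizon. Regret of order $B\sqrt T$ lasts until $T\approx m/B^2$, whereas \eqref{eq:old} guarantees it only until $T\approx(m/B^2)^{1/3}$.

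\paragraph{Proof structure.} The upper bound has three steps.
\begin{enumerate}
\item \textbf{expansion:} a network is its tangent model plus one remainder per neuron (Lemma \ref{lem:expand}).
\item \textbf{localization:} inputs where many remainders are active meet few cells (Lemma \ref{lem:crowded}).
\item \textbf{regret guarantee:} freezing $u^h$ on those cells gives a comparator that is cheap in \eqref{eq:kt}.
\end{enumerate}

\begin{lemma}\label{lem:expand}
On the event of Lemma \ref{lem:init}, for all $\Delta\in\Theta$ and $x\in\N$,
\[
\Big|f_\Delta-f_0-\ip{\Delta}{\nabla}-\alpha\sum_{h,r}b^h_r\,\varrho(z^h_r,u^h_r)\Big|\le CB^2/\sqrt m .
\]
\end{lemma}

\begin{lemma}\label{lem:crowded}
Let $\kappa=p^2\log^3m$. With high probability, the following holds simultaneously for all $h\in[H]$, $j\in[J]$, $S\subseteq[m]$, $\beta\in\R^S$, dyadic $\mu\in[1/m,m]$, and
\[
k\ge\kappa\,\big(1+\lambda\mu|S|/\tau_j\big).
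\]
The set of $x\in\N$ with $|z^h_r(x)+\beta_r|\le\mu$ for at least $k$ neurons $r\in S$ meets at most $m^2$ cells of $\Q_j$. If $\beta=0$, it meets at most $Cpm\log m/k$ of them.
\end{lemma}

The improvement over \eqref{eq:old} cannot come from a better analysis of gradient descent. The next statement covers the step sizes of \citet{chen2021}, which are $\eta_t=B\sqrt{2/t}$ in our coordinates.

\begin{proposition}\label{prop:ogd}
Let $H=L=1$ and $B\le m^{1/2-\eps}$. With high probability, there is a sequence on which projected OGD on $\Delta\mapsto\ell_t(f_\Delta(x_t))$, started at $0$ with any nonincreasing steps $\eta_t\to0$ such that $\eta_1\le2B$, has
\[
\liminf_{T\to\infty}\frac{\regret_T}{T}\ge\frac{cB^{4/3}}{m^{1/6}\log^4m}.
\]
\end{proposition}

\section{Online Learning of Deep Neural Networks}\label{sec:deep}

In the first layer, $u_r$ is a linear function of $x$ that depends only on row $r$ of $\Delta$. In later layers it inherits the kinks of all earlier neurons, and the set of neurons that move far could change with the input. We handle this through \emph{envelopes}. For $\Delta\in\Theta$ and $Q\in\Q_j$, define
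\[
U^h_r(Q)=\max_{x\in Q}|u^h_r(x)-u^h_r(x_Q)|,\qquad U^h_r=U^h_r(\N),\qquad I^h(Q)=\{r:|z^h_r(x_Q)|\le U^h_r+\Lambda\tau_j\}.
\]
Thus $U^h_r=\max_{\N}|u^h_r|$ and $I^h(\N)=[m]$. By Lemma \ref{lem:init}(b), if $r\notin I^h(Q)$ then $z^h_r$ has constant sign on $Q$ and $|z^h_r|>U^h_r$ there. The analysis again has three steps.
\begin{enumerate}
\item \textbf{envelopes:} the neurons that matter in a cell move little, uniformly over it (Lemma \ref{lem:envelope}).
\item \textbf{localization:} shifted gates are accurate outside a few children of the cell (Lemma \ref{lem:local}).
\item \textbf{hardness:} the ball contains every parity at amplitude nearly $B^2/\sqrt m$ (Lemma \ref{lem:parity}).
\end{enumerate}

\begin{lemma}\label{lem:envelope}
With high probability, for all $\Delta\in\Theta$, $h\in[H]$, $0\le j\le J$ and $Q\in\Q_j$,
\[
\sum_{r\in I^h(Q)}U^h_r(Q)^2\lesssim B^2\tau_j .
\]
In particular, $\sum_r(U^h_r)^2\lesssim B^2$.
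\end{lemma}

The local model on $Q$ keeps the weights of $f_\Delta$, but takes its gates from the initial network, shifted as at the anchor. With $G^h(x)=\mathrm{diag}(\one[z^h(x)+\beta^h(Q)>0])$, it is
\[
f_{\Delta,Q}(x)=a^\top\,\alpha G^H(x)(W^H+\Delta^H)\cdots\alpha G^1(x)(W^1+\Delta^1)\,Ax .
\]

\begin{lemma}\label{lem:local}
With high probability, for all $\Delta\in\Theta$ and all cells $Q$, we have $|f_\Delta-f_{\Delta,Q}|\lesssim m^\eps B^2/\sqrt m$ on $Q$, except on at most $m^3$ children of $Q$. At level $J$ there are no exceptions.
\end{lemma}

\begin{lemma}\label{lem:parity}
Suppose $p,B\ge m^\eps$. Let $n=\lfloor m^{\eps/11}\rfloor$, $\tau=n^{-7}$, and $x(\xi)=(1,\tau\xi,0,\dots,0)/\sqrt{1+n\tau^2}$ for $\xi\in\{\pm1\}^n$. There are an explicit number $\zeta\ge cn^{-10}B^2/\sqrt m$ and a function $g$, efficiently computable from the initialization, such that with high probability every $S\subseteq[n]$ has a $\Delta\in\Theta$ with
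\[
\big|f_\Delta(x(\xi))-g(\xi)-\zeta\chi_S(\xi)\big|\le\zeta/20\qquad\text{for all }\xi .
\]
\end{lemma}

The envelopes also let us run Algorithm \ref{alg:corr} at any depth. This improves the exponent of $m$ in \eqref{eq:old} without a long horizon.

\begin{theorem}\label{thm:alltime}
For every fixed $H$, with high probability Algorithm \ref{alg:corr} satisfies, for all $T$,
\[
\regret_T\lesssim LB\sqrt T+L\,m^\eps\,\frac{B^{8/5}}{m^{3/10}}\,T .
\]
\end{theorem}

\section{Online Episodic Control with Neural Network Controllers}\label{sec:control}

We follow the episodic model of \citet{chen2021}. Each of $T$ episodes has $K$ steps, with states $s_k\in\R^{d_s}$, controls $y_k\in\R^d$ and dynamics
\[
s_{k+1}=\mathsf A_ks_k+\mathsf B_ky_k+\mathsf w_k .
\]
The matrices, disturbances and convex stage costs are arbitrary in each episode, and $\mathsf w_k$ is known after step $k$. A neural policy consists of $d$ independently initialized networks, each with parameters in $\Theta$. At step $k$ it applies them to the normalization $\bar x_k$ of $(\mathsf w_{k-1},\dots,\mathsf w_1,0,\dots,0,k)\in\R^p$, where $p=Kd_s+1$. Regret is measured against the best such policy.

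The states are affine in the controls, so the cost of episode $t$ is a convex function $\mathcal L_t$ on $\R^{Kd}$. Let $\mathcal C$ be a known box containing every control sequence that the policies can output, and suppose that the subgradients of $\mathcal L_t$ on $\mathcal C$ have norm at most $L$. This allows quadratic costs.

\begin{theorem}\label{thm:control}
There is a polynomial-time controller that, with probability $1-O(d/m)$, has episodic regret
\[
\regret_T\lesssim L\sqrt{Kd}\,\Big(m^{O(H+1/\eps)}\sqrt T+m^\eps\,\frac{B^2}{\sqrt m}\,T\Big).
\]
Theorem \ref{thm:lower}(i) also holds for controllers, already with $K=2$, $d=1$ and $\mathsf A_k=\mathsf B_k=0$.
\end{theorem}

\section{Conclusion and Future Work}

Three different quantities govern the average regret against a wide ReLU network. It tends to zero with unlimited computation. Gradient descent on the weights can stop at the linearization error $B^{4/3}m^{-1/6}$. The limit for polynomial time lies between these, at $B^2/\sqrt m$.

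Several questions remain. Can one learner attain $B\sqrt T+B^2T/\sqrt m$ at every depth? Can a proper learner reach the optimal floor? Can the running time be made polynomial in the depth, and what is the exact dependence on $p$?

\appendix

\section{Details for Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:init}]
Part (a) is standard. In the other parts we condition on the layers below the one considered, and take a union bound over the $\exp(Cp\log m)$ choices of inputs.

(b) For $h=0$ the lower bound follows from (a). For $h\ge1$, let $v,v'$ be the images of $x,x'$ under $\phi^{h-1}$. We have $|\sigma(s)-\sigma(s')|+|\sigma(-s)-\sigma(-s')|=|s-s'|$, and each row of $W^h$ has a symmetric law. So the coordinates of $\sigma(W^hv)-\sigma(W^hv')$ independently have magnitude at least $\|v-v'\|/2$ with probability at least $1/8$. A Chernoff bound gives $\|\phi^h(x)-\phi^h(x')\|\ge c\|v-v'\|$ with probability $1-e^{-cm}$. For the second claim, each coordinate of $z^h(x)-z^h(x')$ is Gaussian with standard deviation at most $C\|x-x'\|$.

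(c) By (b) with $x'=0$, the $z^h_r(x)$ are independent Gaussians of variance at least $c$. Apply a Chernoff bound for each dyadic $\mu\in[1/m,1]$.

(d) Each entry of $b^h(x)$ is the inner product of $a$ with an independent vector of norm at most $C$. For fixed unit vectors $v,v'$, the variable $\ip{v'}{\Gamma^{l,h}v}$ is Gaussian with variance at most $C/m$, given the layers below $l$. Take a union bound over the at most $m^{2k}$ pairs of supports of size $k$, and over $1/4$-nets of size $9^k$ on each support.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
Let $P=2pJ+1$, and let $s_j$ be the dyadic number with $\tau_j/2<s_j\sqrt p\le\tau_j$. For $0\le i<P$, consider the grids of cubes with vertices $(i/P,\dots,i/P)+s_j\Z^p$. For fixed $i$ they are nested in $j$.

Since $P$ is odd, the numbers $i/P$ are equally spaced modulo $s_j$. Hence, for each coordinate and each $j$, at most one $i$ puts a grid hyperplane in that coordinate at distance less than $s_j/(2P)$ from a given point $x$. Color $x$ by the first $i$ for which this happens for no coordinate and no $j$. Such an $i$ exists because $P>pJ$.

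A cell of level $j$ consists of the points of color $i$ in one cube of the grid $(i,j)$. Its diameter is at most $\tau_j$, and distinct cells of one color are at distance at least $s_j/P$.
\end{proof}

\section{Proofs for Section \ref{sec:shallow}}

\begin{proof}[Proof of Theorems \ref{thm:shallow} and \ref{thm:alltime}]
Assume $L=1$. It suffices to treat $T\le m$, because summing $B\sqrt m$ over the blocks between restarts adds $BT/\sqrt m$, which is below both linear terms.

\emph{The comparator.} Fix $\Delta\in\Theta$. By Lemma \ref{lem:expand}, we need to approximate $\alpha\sum_rb^h_r\varrho(z^h_r,u^h_r)$ for each $h$. Fix $h$ and drop it from the notation. Let $U_r=\max_\N|u_r|$. Then $\sum_rU_r^2\lesssim B^2$, by Lemma \ref{lem:envelope} in general, and directly from $u_r(x)=\ip{A^\top\Delta_r}{x}$ when $H=1$.

For each dyadic $\mu\in[m^{-1/2},CB]$, form the class $S=\{r:\mu/2<U_r\le\mu\}$, so that $\mu^2|S|\lesssim B^2$. Neurons in no class have $U_r\le m^{-1/2}$. By Lemma \ref{lem:init}(c) their remainders sum to $\lesssim1$, and omitting them costs $\lesssim m^{-1/2}$. There are $O(\log m)$ classes, so we may treat one at a time. Put
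\[
k(x)=\#\{r\in S:|z_r(x)|\le\mu\},\qquad k_j=\kappa\,(1+\lambda\mu|S|/\tau_j).
\]
Call the root open, and call a cell of level $j\ge1$ open if it contains a point with $k(x)\ge k_j$. Since $k_j$ increases with $j$, the parent $Q^-$ of an open cell $Q$ is open. Our approximation for this class is
\[
F(x)=\alpha\sum_{\text{non-root open }Q}\ \sum_{r\in S}\one[x\in Q]\,b_r\,\big[\varrho(z_r,\beta_r(Q))-\varrho(z_r,\beta_r(Q^-))\big].
\]
It telescopes to $\alpha\sum_{r\in S}b_r\varrho(z_r,\beta_r(Q))$, where $Q$ is the deepest open cell containing $x$.

\emph{Approximation error.} Let $j$ be the level of that cell. Since $|\beta_r(Q)|\le U_r$, the error is at most $\alpha\Lambda(\mathcal E+1/m)$, where
\[
\mathcal E=\sum_{r\in S:\ |z_r(x)|\le U_r}|u_r(x)-u_r(x_Q)| .
\]
If $j=J$, then $\mathcal E\le\sqrt m\,\|u(x)-u(x_Q)\|\le Cm\tau_J\le C$. Otherwise $k(x)<k_{j+1}$, and hence
\begin{equation}\label{eq:count}
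\tau_j\,k(x)\lesssim1+\lambda^2\mu|S|\lesssim\lambda^2B^2/\mu .
\end{equation}
If $H=1$, each $u_r$ with $r\in S$ is linear with slope at most $2\mu$. So $\mathcal E\le2\mu\tau_jk(x)\lesssim\lambda^2B^2$.

For general $H$ we combine two bounds. Lemma \ref{lem:init}(c) gives $\mathcal E\le2\mu k(x)\lesssim\mu^2m$. Also, every neuron in the sum belongs to $I(Q)$, so Cauchy--Schwarz, Lemma \ref{lem:envelope} and \eqref{eq:count} give $\mathcal E\lesssim B\sqrt{\tau_jk(x)}\lesssim\lambda B^2\mu^{-1/2}$. The geometric mean with weights $1/5$ and $4/5$ yields $\mathcal E\lesssim\lambda B^{8/5}m^{1/5}$. Multiplying by $\alpha\Lambda T$ gives the linear terms of the two theorems.

\emph{Regret against the comparator.} By convexity, the regret against $f_0+\ip{\Delta}{\nabla}+\sum F$ is at most the sum of the linear regrets of the component learners. OGD contributes $CB\sqrt T$. At most $Cm^5$ coin-betting learners are ever updated, so their endowments contribute $C$.

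For each open $Q$ and $r\in S$, the function $F$ uses at most two features, with coefficients at most $\alpha\Lambda\mu$ in magnitude. Each is nonzero in at most
\[
T_{Q,r}=\#\{t:x_t\in Q,\ |z_r(x_t)|\le\mu\}
\]
rounds. By \eqref{eq:kt}, the cost of $F$ is $\lesssim\alpha\mu\sum_{Q,r}\sqrt{T_{Q,r}}$.

Fix a level $j\ge1$ and consider the rounds whose input lies in an open cell of this level. Split them into $O(\log m)$ groups by the value $k\in\{k_j,2k_j,4k_j,\dots\}$ for which $k\le\max\{k(x_t),k_j\}<2k$. Every cell visited by group $k$ contains a point with $k(x)\ge k$. By Lemma \ref{lem:crowded} there are $\lesssim m/k$ such cells. The group contributes at most $2kT$ to $\sum_{Q,r}T_{Q,r}$. Subadditivity of the square root and Cauchy--Schwarz now give
\[
\sum_{Q,r}\sqrt{T_{Q,r}}\lesssim\sum_{j,k}\sqrt{\frac mk\,|S|\cdot kT}\lesssim\sqrt{m|S|T}.
\]
So the cost of $F$ is $\lesssim\mu\sqrt{|S|T}\lesssim B\sqrt T$.

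\emph{The lower bound $cB\sqrt T$.} Fix an input $x$ and let $v=Ax$. Take $\Delta=\pm\frac{B}{\sqrt m}\,\mathrm{sign}(a)\,v^\top/\|v\|$. No term $a_r\sigma(z_r)$ moves against the chosen sign. With high probability a constant fraction of the neurons have $|a_r|\ge1$ and $z_r\ge\|v\|$, and each of their terms moves by at least $B/\sqrt m$. So $f_\Delta(x)-f_0(x)$ can be at least $cB$ or at most $-cB$. Repeating $x$ with losses $\pm y$, with independent uniform signs, forces expected regret $cB\sqrt T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
We have $\delta^h=\alpha\big(D^hu^h+\varrho(z^h,u^h)\big)$ and $u^h=W^h\delta^{h-1}+\Delta^h\phi^{h-1}+\Delta^h\delta^{h-1}$. Therefore
\[
\ip{b^h}{\delta^h}-\ip{b^{h-1}}{\delta^{h-1}}=\alpha\ip{D^hb^h}{\Delta^h\phi^{h-1}}+\alpha\ip{b^h}{\varrho(z^h,u^h)}+\alpha\ip{D^hb^h}{\Delta^h\delta^{h-1}} .
\]
The left sides sum to $f_\Delta-f_0$. The last term is at most $CB^2/\sqrt m$ in magnitude, by \eqref{eq:basic} and $\|b^h\|\le C\sqrt m$.
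\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crowded}]
Fix $h$ and condition on the layers below it, which we may assume satisfy Lemma \ref{lem:init}. Write $\phi=\phi^{h-1}$ and $z_r(x)=\ip{w_r}{\phi(x)}$. Let $n=\lceil6/\eps\rceil$, so that $\lambda^n\ge m^3$. Write $\vol(v_1,\dots,v_l)$ for the square root of the Gram determinant, with value $1$ when $l=0$. We first treat $\beta=0$.

\emph{Step 1: a short list of inputs pins few neurons.} Let $Y\in\N^M$ and $V>0$. Say that neuron $r$ is \emph{pinned} if there are $l\le n$ entries of $Y$ whose images $v_1,\dots,v_l$ under $\phi$ satisfy
\[
\max_i|\ip{w_r}{v_i}|\le\mu\qquad\text{and}\qquad\vol(v_1,\dots,v_l)\ge V(M\mu)^l .
\]
The Gaussian vector $(\ip{w_r}{v_i})_i$ has density at most $(2\pi)^{-l/2}/\vol(v_1,\dots,v_l)$. So neurons are pinned independently, each with probability at most $\sum_l\binom Ml M^{-l}/V\le e/V$. Apply a Chernoff bound and a union bound over $M\le m^2$, the $|\N|^M$ lists, dyadic $\mu$, and dyadic $V\in[1,m^3]$. With high probability, in all cases,
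\begin{equation}\label{eq:pinned}
\#\{\text{pinned neurons}\}\le Cm/V+CMp\log m .
\end{equation}
By monotonicity this extends to all $V\in(0,m^3]$. This event involves neither $S$ nor $k$. We fix an initialization in it.

\emph{Step 2: regularization.} Among the cells that meet the set in the lemma, take those of one color, and choose one point of the set in each. Call the result $X$, and suppose $N=|X|\ge1$. By Lemmas \ref{lem:cells} and \ref{lem:init}(b), the points of $\phi(X)$ are $c\tau_jp^{-3/2}$ apart.

For $r\in S$, let $X_r=\{x\in X:|z_r(x)|\le\mu\}$. Then $\sum_r|X_r|\ge kN$, and neurons with $|X_r|<kN/(2|S|)$ contribute less than $kN/2$. By dyadic pigeonholing there are $q\ge k/(2|S|)$ and $S'\subseteq S$ with
\begin{equation}\label{eq:regular}
|X_r|\ge qN\quad\text{for }r\in S',\qquad q|S'|\ge ck/\log m .
\end{equation}
Let $Y$ consist of $n+1$ blocks, each of $\lceil2\ln(2n+2)/q\rceil$ independent uniform points of $X$. Its length satisfies $M\le C/q\le Cm$. A block misses any given $qN/2$ points of $X$ with probability at most $1/(2n+2)$. Put $\nu=M\mu$. The assumption on $k$ gives
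\begin{equation}\label{eq:nu}
\lambda\nu\le C\lambda\mu|S|/k\le C\tau_j/\kappa .
\end{equation}

\emph{Step 3: the list $Y$ pins each $r\in S'$ with probability at least $1/2$.} We choose vectors $v_1,v_2,\ldots\in\phi(X_r)$, one from each block. Given $v_1,\dots,v_l$, let $\Sigma=I+\nu^{-2}\sum_iv_iv_i^\top$ and $\mathcal V=\sqrt{\det\Sigma}$. Stop if $l=n$ or $\mathcal V>2^{-n-1}qN$. Otherwise consider the ellipsoid
\[
\mathcal O=\{v:v^\top\Sigma^{-1}v\le\lambda^2\nu^2\}.
\]
Its $l$ longest semi-axes are $\lambda\nu s_1,\dots,\lambda\nu s_l$, with $s_i\ge1$ and $\prod_is_i=\mathcal V$, and its other semi-axes equal $\lambda\nu$. Cut the $i$-th long axis into $\lceil s_i\rceil$ equal intervals. This divides $\mathcal O$ into at most $2^n\mathcal V\le qN/2$ pieces of diameter at most $2\lambda\nu\sqrt{n+1}$. By \eqref{eq:nu}, each piece contains at most one point of $\phi(X)$.

Hence at least $qN/2$ points of $X_r$ have images outside $\mathcal O$. Except with probability $1/(2n+2)$, the next block contains one, and we take its image as $v_{l+1}$. This multiplies $\det\Sigma$ by $1+\nu^{-2}v_{l+1}^\top\Sigma^{-1}v_{l+1}>\lambda^2$.

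So with probability at least $1/2$ we stop with $\mathcal V\ge2^{-n-1}\min\{qN,m^3\}$. Expanding the determinant in principal minors of the Gram matrix gives
\[
\mathcal V^2=\sum_{Z\subseteq[l]}\nu^{-2|Z|}\,\vol\big((v_i)_{i\in Z}\big)^2 .
\]
One of these at most $2^n$ terms shows that $r$ is pinned with $V=2^{-2n-1}\min\{qN,m^3\}$.

\emph{Step 4: conclusion.} Some outcome of $Y$ pins at least half of $S'$. By \eqref{eq:pinned},
\[
|S'|/2\le Cm/V+Cp\log m/q .
\]
By \eqref{eq:regular} and $k\ge\kappa$, the last term is at most $|S'|/4$. Thus $\min\{qN,m^3\}\le Cm/|S'|$. The minimum must be $qN$, and \eqref{eq:regular} gives $N\le Cm\log m/k$. Summing over the $Cp$ colors proves the claim for $\beta=0$.

For general $\beta$, let $X_r=\{x\in X:|z_r(x)+\beta_r|\le\mu\}$. Use the spare block to find a point $x_0\in X_r$, and run Step 3 with $(\phi(x)-\phi(x_0))/2$ in place of $\phi(x)$. For $x\in X_r$, this vector has inner product at most $\mu$ in magnitude with $w_r$. In Step 1, define pinning with these differences, where $x_0$ may be any entry of $Y$. This event does not involve $\beta$, and its probability is at most $eM/V$. The first term of \eqref{eq:pinned} gains a factor $M\le Cm$, and Step 4 gives $N\le Cm^2\log m/k$. Since $k\ge\kappa$, the sum over colors is at most $m^2$.
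\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ogd}]
Let $\tau_*=(B^2/m)^{1/3}$ and $\tau=\tau_*/\log^4m$. The sequence has period three. It consists of the input $e_1$ with loss $y$, and the normalizations of $e_1\pm\tau e_2$, each with loss $-\frac12\sqrt{1+\tau^2}\,y$. Write $z_r=z^1_{\Delta,r}(e_1)$ and $z_r'=z^1_{\Delta,r}(e_2)$. By homogeneity, a fixed $\Delta$ has loss $-V(\Delta)$ per period, where
\[
V(\Delta)=\frac\alpha2\sum_ra_r\,\sigma\big(\tau|z_r'|-|z_r|\big).
\]
With high probability, at initialization all $|a_r|$ and $|z_r'|$ are at most $\log m$, and the set $I=\{r:|z_r|\le3\tau\log m\}$ has size at most $C\tau m\log m$. Since $B^2\le\tau m$, for every $\Delta\in\Theta$ the terms of $V$ indexed by $I$ have total magnitude at most
\[
\alpha\tau\log m\,\big(|I|\log m+2B\sqrt{|I|}\big)\le C\tau^2\sqrt m\,\log^3m=:V_0 .
\]
A neuron $r\notin I$ with $\|\Delta_r\|\le\tau/4$ keeps its initial activation, which is the same at all three inputs. It contributes nothing to $V$.

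We claim that OGD maintains $\|\Delta_r\|\le\tau/4$ for all $r\notin I$. Suppose this holds through round $t$. Then the gradients $g_{1,r},\dots,g_{t,r}$ of row $r$ are periodic with zero sum over a period, so their partial sums have norm at most $C\alpha\log m$. Projection in round $s$ multiplies $\Delta$ by some $\pi_s\in(0,1]$, so
\[
\Delta_{t+1,r}=-\sum_{s\le t}\eta_s\,\pi_s\cdots\pi_t\,g_{s,r}.
\]
The weights are the product of a nonincreasing sequence in $[0,\eta_1]$ and a nondecreasing sequence in $[0,1]$, so their total variation is at most $2\eta_1$. Summation by parts gives $\|\Delta_{t+1,r}\|\le C\eta_1\alpha\log m\le C\tau_*^{3/2}\log m\le\tau/4$. This proves the claim. Hence OGD has loss at least $-V_0-C\eta_t$ in the period that starts at $t$.

With high probability there are $\lceil c\tau_*m\rceil$ neurons with $a_r\ge1$, $|z_r'|\ge1$ and $|z_r|\le\tau_*$. Move each of them to $z_r=0$ without changing $z_r'$. By Lemma \ref{lem:init}(a) this takes $\|\Delta_r\|\le\tau_*$, so $\Delta\in\Theta$. This network has $V(\Delta)\ge c\tau\tau_*\sqrt m-V_0$. Finally, $\tau\tau_*\sqrt m=B^{4/3}m^{-1/6}/\log^4m$, and $V_0$ is smaller by a factor of order $\log m$.
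\end{proof}

\section{Proofs for Sections \ref{sec:main} and \ref{sec:deep}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\Delta\in\Theta$. Call the root open, and recursively open the exceptional children, given by Lemma \ref{lem:local}, of every open cell. At most $2m^{3J}$ cells are open. With $Q^-$ the parent of $Q$, set
\[
F=f_{\Delta,\N}+\sum_{\text{non-root open }Q}\one[x\in Q]\,\big(f_{\Delta,Q}-f_{\Delta,Q^-}\big).
\]
At any $x$ this equals $f_{\Delta,Q}(x)$, where $Q$ is the deepest open cell containing $x$. Since $x$ lies in no exceptional child of $Q$, we have $|F(x)-f_\Delta(x)|\lesssim m^\eps B^2/\sqrt m$.

Expand the matrix products as sums over paths. Then $\one[x\in Q]f_{\Delta,Q}$ and $\one[x\in Q]f_{\Delta,Q^-}$ are each combinations of $pm^H$ of the features \eqref{eq:features}. By Lemma \ref{lem:init}(a) the coefficients are at most $C\sqrt m$ in magnitude. So $F=\ip{\omega}{\Phi}$ with $\|\omega\|\le m^{O(H+J)}$. The regret bounds follow from the Lipschitz property of the losses and from $\|\Phi(x)\|\le m^{O(H)}$.
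\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Fix $Q\in\Q_j$, and write $\tau=\tau_j$ and $I^l=I^l(Q)$.

\emph{Step 1: a recursion with few parameters.} For $x\in Q$, let $\bar u^l$, $\bar\delta^l$ and $y^l$ be the increments of $u^l$, $\delta^l$ and $\phi^{l-1}_\Delta$ from $x_Q$ to $x$. Then $\|y^l\|\le C\tau$, $\bar\delta^0=0$, and
\begin{equation}\label{eq:recursion}
\bar u^l=W^l\bar\delta^{l-1}+\Delta^ly^l,\qquad\bar\delta^l=\alpha F^l_x(\bar u^l).
\end{equation}
Here $F^l_x$ acts coordinatewise. With $s^l_i=u^l_i(x_Q)$ and $z_i=z^l_i$, its $i$-th coordinate is
\[
e\mapsto\begin{cases}\sigma(z_i(x)+s^l_i+e)-\sigma(z_i(x_Q)+s^l_i)-\sigma(z_i(x))+\sigma(z_i(x_Q)),&i\in I^l,\\ \one[z_i(x_Q)>0]\,e,&i\notin I^l.\end{cases}
\]
The second line is valid because for $i\notin I^l$ all four preactivations have the same sign. The map $F^l_x$ is $1$-Lipschitz, and it depends on $\Delta$ only through $I^l$ and $(s^l_i)_{i\in I^l}$. The $i$-th coordinate of $F^l_x(0)$ is at most $2\min\{|s^l_i|,\Lambda\tau\}$ in magnitude. So if $\max_l|I^l|\le k$, where $k\in[m]$, then
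\[
\|F^l_x(0)\|\le\Xi:=C\min\{B,\Lambda\tau\sqrt k\}.
\]

\emph{Step 2: a uniform estimate.} We show that with high probability, for all $Q$, $h$, $k$, and all $\Delta\in\Theta$ with $\max_l|I^l|\le k$,
\begin{equation}\label{eq:env}
\Big(\sum_{r\in I^h}U^h_r(Q)^2\Big)^{1/2}\lesssim B\tau+\Xi\sqrt{k/m}.
\end{equation}
Coordinate $r$ of $\Delta^hy^h$ is at most $C\tau\|\Delta^h_r\|$ in magnitude, so this term contributes at most $CB\tau$. It remains to bound the norm of $\big(\ip{w^h_r}{\bar\delta^{h-1}(x_r)}\big)_{r\in I^h}$ for arbitrary points $x_r\in Q$.

In \eqref{eq:recursion}, truncate each $s^l_i$ toward zero to a multiple of $m^{-5}$, holding the vectors $\Delta^ly^l$ fixed. This changes the norm by at most $Cm^{-4}\le B\tau$. The norm is at most twice the inner product with some $v$ in a $1/2$-net of the unit sphere of $\R^{I^h}$. We fix such a net of size at most $7^k$ whose points have no zero coordinate.

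A \emph{configuration} consists of $Q$, the sets $I^l$, the truncated values $(s^l_i)_{i\in I^l}$ of norm at most $CB$, the points $(x_r)_{r\in I^h}$, and $v$. For a given $k$ there are at most $\exp(Ckp\log m)$ configurations. Fix one, and condition on the layers below $h$.

For matrices $E=(E^1,\dots,E^{h-1})$ in $\R^{m\times I^h}$, define $\Psi(E)\in\R^{m\times I^h}$ as follows. To get its column $r$, run \eqref{eq:recursion} at $x_r$ with $E^l_r/v_r$ in place of $\Delta^ly^l$, and multiply the resulting $\bar\delta^{h-1}$ by $v_r$. The map $\Psi$ is independent of $W^h$. Since $\alpha\|W^l\|\le C$ and $\|v\|=1$,
\[
\|\Psi(E)-\Psi(E')\|_F\le\frac C{\sqrt m}\|E-E'\|_F,\qquad\|\Psi(0)\|_F\le\frac{C\,\Xi}{\sqrt m}.
\]
The actual network corresponds to $E^l=\Delta^l\,[\,v_ry^l(x_r)\,]_{r\in I^h}$. This is a product of matrices with Frobenius norms at most $B$ and $C\tau$, so its nuclear norm is at most $CB\tau$. It therefore suffices to bound
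\[
Z=\sup\Big\{\sum_{r\in I^h}\ip{w^h_r}{\Psi(E)_r}\ :\ \|E^l\|_*\le CB\tau\text{ for all }l\Big\}.
\]
By the Sudakov--Fernique inequality, a map with Lipschitz constant $K_0$ increases Gaussian width by at most a factor $K_0$. The unit ball of the nuclear norm has Gaussian width at most $2\sqrt m$, the expected operator norm of a Gaussian matrix. Hence $\E Z\le CB\tau$.

As a function of $W^h$, the variable $Z$ has Lipschitz constant $\sup_E\|\Psi(E)\|_F\le C(\Xi+B\tau)/\sqrt m$. Gaussian concentration and a union bound over configurations give
\[
Z\le CB\tau+C(\Xi+B\tau)\sqrt{kp\log m/m}
\]
for all of them. This proves \eqref{eq:env}.

\emph{Step 3: choosing $k$.} At the root, take $k=m$ and $\tau=1$. This gives $\sum_r(U^h_r)^2\lesssim B^2$ for every $h$. For any other cell, let $\tau_*=(B^2/m)^{1/3}$. By the root case and Lemma \ref{lem:init}(c),
\[
|I^l|\le\#\{r:U^l_r>\tau_*\}+\#\{r:|z^l_r(x_Q)|\le\tau_*+\Lambda\tau\}\lesssim(\tau_*+\tau)m .
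\]
So we can take $k\lesssim(\tau_*+\tau)m$. If $\tau\ge\tau_*$, then $\Xi^2k/m\lesssim B^2\tau$. If $\tau<\tau_*$, then
\[
\Xi^2k/m\lesssim\tau^2k^2/m\lesssim\tau^2\tau_*^2m\le B^2\tau .
\]
In both cases \eqref{eq:env} gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix $\Delta$ and $Q\in\Q_j$, and write $\tau=\tau_j$ and $\beta^h=\beta^h(Q)$.

\emph{Step 1: an exact formula.} Define
\[
\tilde b^H=a,\qquad\tilde b^{h-1}=\alpha(W^h+\Delta^h)^\top G^h\tilde b^h,\qquad\rho^h=\sigma(z^h_\Delta)-G^hz^h_\Delta .
\]
Then $\|\tilde b^h\|\le C\sqrt m$ and $\ip{\tilde b^h}{\phi^h_\Delta}=\ip{\tilde b^{h-1}}{\phi^{h-1}_\Delta}+\alpha\ip{\tilde b^h}{\rho^h}$. Summing over $h$,
\begin{equation}\label{eq:exact}
f_\Delta-f_{\Delta,Q}=\alpha\sum_h\ip{\tilde b^h}{\rho^h}.
\end{equation}
The entry $\rho^h_r$ vanishes unless exactly one of $z^h_r+\beta^h_r$ and $z^h_r+u^h_r$ is positive. In that case both $|\rho^h_r|$ and $|z^h_r+\beta^h_r|$ are at most $|u^h_r-\beta^h_r|$. If $j=J$, this gives $\|\rho^h\|\le C\sqrt m\,\tau_J+m^{-3/2}$, so \eqref{eq:exact} is $O(m^{-1/2})$ on all of $Q$. From now on let $j<J$.

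\emph{Step 2: the exceptional children.} On $Q$ we have $\rho^h_r=0$ for $r\notin I^h(Q)$. For $r\in I^h(Q)$ put $\mu_r=U^h_r(Q)+m^{-2}$, so that $|\rho^h_r|\le\mu_r\one[|z^h_r+\beta^h_r|\le\mu_r]$. By Lemma \ref{lem:envelope},
\begin{equation}\label{eq:l2}
\|\rho^h\|^2\le\sum_{r\in I^h(Q)}\mu_r^2\lesssim B^2\tau .
\end{equation}
For each dyadic $\mu\in[1/m,CB]$, apply Lemma \ref{lem:crowded} at level $j+1$ to $S_\mu=\{r\in I^h(Q):\mu/2<\mu_r\le\mu\}$, with shifts $\beta^h$ and the least admissible $k$. Declare exceptional every child of $Q$ that meets the set in that lemma. On the rest of $Q$,
\begin{equation}\label{eq:l1}
\|\rho^h\|_1\le1+\sum_\mu\mu\,\kappa\big(1+\lambda^2\mu|S_\mu|/\tau\big)\lesssim\lambda^2B^2 .
\end{equation}
Do the same for all $r\in[m]$, with $U^h_r$ in place of $\mu_r$ and with zero shifts. On the rest of $Q$,
\begin{equation}\label{eq:mass}
\sum_rU^h_r\,\one[|z^h_r|\le U^h_r]\lesssim\lambda^2B^2/\tau .
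\end{equation}
Over all layers, at most $Cm^2\log m\le m^3$ children are exceptional. Fix $x\in Q$ outside them.

\emph{Step 3: few gates have changed.} If $G^h$ and $D^h$ differ at $r$, then $|z^h_r|\le|\beta^h_r|\le U^h_r$. Split these neurons according to whether $U^h_r\le\nu$, where $\nu=\lambda B/\sqrt{m\tau}$. By Lemma \ref{lem:init}(c) and \eqref{eq:mass}, their number is $\lesssim\nu m+\lambda^2B^2/(\tau\nu)$. So in every layer it is at most some integer $k$ with
\[
B^2\le k\le m,\qquad k\lesssim\lambda B\sqrt{m/\tau}.
\]

\emph{Step 4: the backward vectors are nearly flat.} We have
\[
\tilde b^{h-1}-b^{h-1}=\alpha(W^h)^\top\big(G^h\tilde b^h-D^hb^h\big)+\alpha(\Delta^h)^\top G^h\tilde b^h ,
\]
and the last term has norm at most $CB$. Write the bracket as $G^h(\tilde b^h-b^h)+(G^h-D^h)b^h$. Downward induction and Lemma \ref{lem:init}(d) give $\|\tilde b^h-b^h\|\le C\Lambda\sqrt k$. Hence $v^h=(G^h-D^h)\tilde b^h$ has at most $k$ nonzero entries and norm at most $C\Lambda\sqrt k$.

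Now write the bracket as $D^h(\tilde b^h-b^h)+v^h$ and unroll the recursion:
\[
\Big\|\tilde b^h-b^h-\sum_{l>h}(\Gamma^{l,h})^\top v^l\Big\|\le CB .
\]
By Lemma \ref{lem:init}(d), the $k$ entries of $(\Gamma^{l,h})^\top v^l$ of largest magnitude have norm $\lesssim k/\sqrt m$. Each remaining entry therefore has magnitude $\lesssim\sqrt{k/m}\le1$. So $\tilde b^h$ is the sum of a vector with entries $\lesssim1$ and a vector of norm $\lesssim B+k/\sqrt m\lesssim\lambda B/\sqrt\tau$. With \eqref{eq:l2} and \eqref{eq:l1},
\[
|\ip{\tilde b^h}{\rho^h}|\lesssim\|\rho^h\|_1+\frac{\lambda B}{\sqrt\tau}\,\|\rho^h\|\lesssim\lambda^2B^2=m^\eps B^2 .
\]
Substituting in \eqref{eq:exact} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the notation of Lemma \ref{lem:parity}, and note that $m^{-\eps}B^2/\sqrt m=o(\zeta)$.

(i) Suppose such a learner exists. Given samples $(\xi_t,s_t)$ in dimension $n$, choose $m$ with $\lfloor m^{\eps/11}\rfloor=n$ and draw an initialization. Run the learner on
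\[
x_t=x(\xi_t),\qquad\ell_t(y)=|y-g(\xi_t)-\zeta s_t| .
\]
In round $t$, guess that $s_t$ is the sign of $\hat y_t-g(\xi_t)$, breaking ties arbitrarily. Accept if at most $0.4T$ guesses are wrong. This takes time $\poly(n)$.

If the labels are uniform, the errors are independent fair coins, and we accept with probability at most $e^{-T/50}<1/50$.

Suppose the labels are noisy parities. With probability at least $1/2-o(1)$, the initialization satisfies both Lemma \ref{lem:parity} and the guarantee of the learner. Then some network has expected loss at most $(1/4+1/20)\zeta$ per round, so the expected total loss of the learner is at most $\zeta T/3$. Each wrong guess costs at least $\zeta$. By Markov's inequality we then accept with probability at least $1/6$. The advantage is at least $1/12-1/50-o(1)$, contradicting Assumption \ref{ass:lpn}.

(ii) Let $\omega_S$ represent the network that Lemma \ref{lem:parity} assigns to $S$, and let $\widehat\Phi_S=\E_\xi[\chi_S(\xi)\Phi'(x(\xi))]$. The function $\ip{\omega_S-\omega_\emptyset}{\Phi'(x(\xi))}$ is within $\zeta/2$ of $\zeta(\chi_S-1)$. So $\ip{\omega_S-\omega_\emptyset}{\widehat\Phi_S}\ge\zeta/2$ for every $S\ne\emptyset$. By Parseval's identity $\sum_S\|\widehat\Phi_S\|^2\le1$. Hence $\|\omega_S-\omega_\emptyset\|\ge\frac\zeta2\sqrt{2^n-1}$ for some $S$.
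\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parity}]
We restrict inputs to the first $n+1$ coordinates. By homogeneity we may work with $y=(1,\tau\xi)$ and divide by $\sqrt{1+n\tau^2}$ at the end. Let $e=(1,0,\dots,0)$. We change only the last hidden layer. All estimates below hold with high probability, since $\log m\ll n\ll m$.

\emph{Step 1: the earlier layers are nearly linear on these inputs.} Let $P^0$ consist of the first $n+1$ columns of $A$, let $P^h=\alpha D^h(e)W^hP^{h-1}$, and put $E^h(y)=\phi^h(y)-P^hy$. Then $E^0=0$ and
\[
E^h(y)=\alpha\big[\sigma(z^h(y))-D^h(e)z^h(y)\big]+\alpha D^h(e)W^hE^{h-1}(y).
\]
Each coordinate of $z^h(y)-z^h(e)$ is conditionally Gaussian with standard deviation at most $C\tau\sqrt n$. A union bound over $\xi$ and the neurons gives $\|z^h(y)-z^h(e)\|_\infty\le Cn\tau$. By Lemma \ref{lem:init}(c), the bracket therefore has at most $C(n\tau m+p\log m)\le Cn\tau m$ nonzero entries, each at most $Cn\tau$. Hence $\|E^h(y)\|\le C(n\tau)^{3/2}$.

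Let $P=P^{H-1}$ and $E=E^{H-1}$. We have $\|P\|\le C$. For fixed $v$, by symmetry of the rows, each coordinate of $D^h(e)W^hP^{h-1}v$ independently has magnitude at least $\|P^{h-1}v\|$ with probability at least $1/8$. So $\|Pv\|\ge c\|v\|$ with probability $1-Ce^{-cm}$. A net of size $C^n$ shows that all singular values of $P$ lie in $[c,C]$. Since $W^H$ is independent of $P$ and $E$, we also have, for all $r$ and $\xi$,
\[
\|P^\top w^H_r\|\le C\sqrt n,\qquad|\ip{w^H_r}{E(y)}|\le C\sqrt n\,\|E(y)\| .
\]

\emph{Step 2: a small network for parity.} Let $N=\#\{i\in S:\xi_i=-1\}$. Then
\[
\chi_S(\xi)=(-1)^N=\sum_{i=-1}^{n-1}\gamma_i\,\sigma(N-i),\qquad\gamma_{-1}=1,\quad\gamma_0=-3,\quad\gamma_i=4(-1)^{i+1}\ \ (i\ge1).
\]
Moreover $\tau(N-i)=\ip{v_i}{y}$, where $v_i=\big(\tau(|S|/2-i),-\frac12\one_S\big)$ has norm at most $\sqrt n$.

\emph{Step 3: many copies of it.} Let $M=\lfloor B^2/n^3\rfloor\ge1$. Assign to each $i$ its own $M$ neurons of layer $H$ with $|a_r|\in[1,2]$ and $\mathrm{sign}(a_r)=\mathrm{sign}(\gamma_i)$. There are enough, because $M(n+1)=o(m)$, and the assignment does not depend on $S$. For a neuron $r$ assigned to $i$, set
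\[
\Delta^H_r=P(P^\top P)^{-1}\Big(\frac{\gamma_i}{a_r}v_i-P^\top w^H_r\Big).
\]
All other rows of $\Delta$ are zero. Then $\|\Delta^H_r\|\le C\sqrt n$, so $\|\Delta\|_F^2\le CMn^2\le B^2$. By Step 1,
\[
\Big|z^H_{\Delta,r}(y)-\frac{\gamma_i}{a_r}\tau(N-i)\Big|=|\ip{w^H_r+\Delta^H_r}{E(y)}|\le Cn^2\tau^{3/2}.
\]
As $\gamma_i/a_r>0$, the assigned neurons contribute $\alpha M\tau\big(\chi_S(\xi)+O(n^3\sqrt\tau)\big)$ to $f_\Delta(y)$, and $n^3\sqrt\tau=n^{-1/2}$. Let $g(\xi)$ be the contribution of the unassigned neurons at $x(\xi)$, and let $\zeta=\alpha M\tau/\sqrt{1+n\tau^2}$.
\end{proof}

\section{Proofs for Section \ref{sec:control}}

\begin{proof}[Proof of Theorem \ref{thm:control}]
Apply Theorem \ref{thm:main} to each of the $d$ networks, and call the feature maps $\Phi^1,\dots,\Phi^d$. For $\omega=(\omega^1,\dots,\omega^d)$, define $Y_t(\omega)=\big(\ip{\omega^i}{\Phi^i(\bar x^t_k)}\big)_{k,i}\in\R^{Kd}$. The inputs $\bar x^t_k$ do not depend on the policy, so $Y_t$ is linear, with norm at most $\sqrt K\,m^{O(H)}$.

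In episode $t$ the controller plays the projection $\hat y_t$ of $Y_t(\omega_t)$ onto $\mathcal C$. Projection onto a box is coordinatewise, so this is causal. Afterwards it takes $g_t\in\partial\mathcal L_t(\hat y_t)$ and runs OGD on $h_t\circ Y_t$, where
\[
h_t(y)=\ip{g_t}{y}+L\,\mathrm{dist}(y,\mathcal C)
\]
is convex and $2L$-Lipschitz. Let $y^*_t\in\mathcal C$ be the controls of a fixed neural policy. Then
\[
\mathcal L_t(\hat y_t)-\mathcal L_t(y_t^*)\le\ip{g_t}{\hat y_t-y^*_t}\le h_t(Y_t(\omega_t))-h_t(y^*_t).
\]
Theorem \ref{thm:main} provides $\omega^*$ with $\|\omega^*\|\le\sqrt d\,m^{O(H+1/\eps)}$ and $\|Y_t(\omega^*)-y_t^*\|\lesssim\sqrt{Kd}\,m^\eps B^2/\sqrt m$ for all $t$. The regret bound of OGD against $\omega^*$ gives the upper bound.

For the lower bound, let the first disturbance of episode $t$ be $2\tau\xi_t$, padded with zeros. Up to a fixed permutation of coordinates, $\bar x^t_2$ is then the input $x(\xi_t)$ of Lemma \ref{lem:parity}. Charge nothing at the first step, and charge the loss $\ell_t$ from the proof of Theorem \ref{thm:lower} on the second control. That proof now applies unchanged.
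\end{proof}

\end{document}
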